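# Policy Gradient using Stationary Phantom Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak-derivative policy gradient of Bhatt, Koppel and Krishnamurthy compares the returns of two phantom policies, each switched off after one action. We ask whether the gradient can be recovered when a phantom stays on for the whole roll-out and only the return is observed. Let $H=1/(1-\gamma)$, and let $M$ bound the rewards. We prove four results: (i) stationary phantoms give an exact gradient formula, and hence a bounded unbiased estimator from a single return; (ii) the minimax variance of unbiased estimation from $m$ returns is $(4+o(1))M^2\Lambda^2H^4/m$ as $\gamma\to1$, where $\Lambda$ is determined by the Fisher information of the policy; (iii) no unbiased estimator exists if the random horizon is hidden, or if a Gaussian policy is probed only with Gaussian phantoms; (iv) when bias is allowed, the minimax mean squared error has order $H^3\min\{H,\log m\}/m$.

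## I. Introduction

Policy-gradient methods for reinforcement learning improve a parametrized policy by simulating a Markov decision process (MDP). The score-function method needs a record of the states and actions in each simulation. Weak derivatives [2] replace the score by a difference of returns. Bhatt, Koppel and Krishnamurthy [1] use the Jordan decomposition $\nabla\mu_\theta=g\,(\mu^\oplus-\mu^\ominus)$, together with roll-outs of geometric length, to obtain an unbiased algorithm called PG-JD. See [3] for later work in this direction.

The analysis in [1] draws the first action from $\mu^\oplus$ or $\mu^\ominus$ and all later actions from $\mu_\theta$. Its Algorithm 1, as printed, draws every action from the phantom. That version needs no intervention during a roll-out, but it can give the wrong sign (Example 1). This raises a question. *Do other phantoms, held fixed for the whole roll-out, give the exact gradient, and what is the least variance they can achieve?*

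The usual methods that observe only returns perturb the parameter [4], [5], and are biased. With independent noise, central differences have mean squared error of order $m^{-2/3}$, which is minimax under a bound on the third derivative [6]. Higher-order kernels give $m^{-(\beta-1)/\beta}$ under smoothness $\beta$ [7]. The closest setting to ours is that of Lam and Zhang [8], who perturb the input distribution of a black-box simulation within a simplex. Their estimators are also biased. Ma and Huang [9] remove the bias by random telescoping, but their variance bounds require exact evaluations or noise shared between evaluations.

We assume only independent trials, and prove the following.

1. There is a policy gradient theorem with stationary phantoms, which yields a bounded unbiased estimator (Theorems 1 and 2).
2. Among all unbiased estimators, including adaptive and nonlinear ones, its variance is minimax, with the sharp constant as $\gamma\to1$ (Theorem 3).
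3. Unbiasedness requires access to the horizon. For Gaussian policies it also requires leaving the Gaussian family (Theorem 4).
4. A variant attains the minimax order in $H$ and $m$ among all estimators (Theorem 5).

Two classical ideas enter the construction. The first is M. Riesz's interpolation formula [10], which also appears in parameter-shift rules for quantum circuits [11], [12]. The second is the inscribed-ellipse method for Bernstein inequalities [13], [14]. The lower bound needs a vector-valued form, on products of simplices, of the sharpness of Bernstein's inequality. We prove this as Proposition 3; for the scalar theory see [14], [15].

Sec. II sets up the problem and Sec. III gives the gradient formula. Sec. IV contains the algorithm and Sec. V the optimality results. All proofs are in the Appendix.

## II. Problem Formulation

Fix a feature space $\mathcal Z$ and an action space $\mathcal A$, both Borel subsets of Euclidean spaces. A *stationary policy* is a probability kernel $\pi(da|z)$. We are given a family $\mu_\vartheta$ of such policies, a current parameter $\theta\in\mathbb R^d$, and a discount $\gamma\in(0,1)$.

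An MDP consists of a Euclidean state space, an initial law, a transition law, a reward $r$, and a feature map $\phi$. Every policy, phantom or not, sees the state $x_t$ through $z_t=\phi(x_t)$. As in [1], the value is an average of undiscounted returns over a geometric horizon:
$$
J(\vartheta)=\sum_{n\ge1}p_n\,\mathbb E_{\mu_\vartheta}R_n,\qquad R_n=\sum_{t=0}^{n-1}r(x_t,a_t),\qquad p_n=(1-\gamma)\gamma^{n-1}.\tag{1}
$$

**Assumptions.**

(i) $|r|\le M$.

(ii) For each $z$, the map $\vartheta\mapsto\mu_\vartheta(\cdot|z)$ is differentiable at $\theta$ in total variation. Its derivative is $\psi(z,a)\mu_\theta(da|z)$ with $\psi$ measurable, and its difference quotients are bounded uniformly in $z$.

(iii) The Fisher matrix $F(z)=\int\psi\psi^\top\mu_\theta(da|z)$ is bounded in $z$ and not identically zero.

Let $h$ be a bounded function of the first $n$ steps. Telescoping the product of kernels and using dominated convergence gives
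$$
\nabla\mathbb E_{\mu_\theta}h=\mathbb E_{\mu_\theta}\Big[h\sum_{t<n}\psi(z_t,a_t)\Big].\tag{2}
$$
The difference quotients of $\mathbb E R_n$ are $O(n^2)$, so (1) can be differentiated term by term.

A *trial* submits a stationary policy $\pi$ and a length $n$. The simulator runs a fresh independent episode and reports $R_n$. An *$m$-trial estimator* $\hat G$ chooses $m$ trials, possibly randomly and adaptively, and outputs a vector. It is *unbiased* if it is integrable with mean $\nabla J(\theta)$ in every MDP satisfying (i). Define
$$
\mathcal V(m)=\inf_{\hat G\ \mathrm{unbiased}}\ \sup_{\mathrm{MDP}}\mathbb E\|\hat G-\nabla J(\theta)\|^2,
$$
and let $\mathcal E(m)$ be the same infimum over all $m$-trial estimators.

**Example 1.** Let $\mu_\vartheta=\mathcal N(\vartheta,1)$ and $\theta=0$. Pay $\frac12\gamma^2M\operatorname{sign}a_0$ at time 0, pay $-M\operatorname{sign}(a_0a_1a_2)$ at time 2, and pay nothing otherwise. A stationary policy with $y=\mathbb E\operatorname{sign}a$ has value $\gamma^2M(y/2-y^3)$, so $J'(0)>0$. The Rayleigh phantoms $\mu^\oplus,\mu^\ominus$ have $y=\pm1$, and the difference of their values is $-\gamma^2M<0$.

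## III. Policy Gradient Theorem via Rotated Policies

A *direction* is a measurable real function $u(z,a)$ such that, for every $z$,
$$
\int u\,\mu_\theta(da|z)=0,\qquad \|u\|_z^2:=\int u^2\mu_\theta(da|z)\le1 .
$$
For a real angle $\tau$, define the *rotated policy*
$$
\mu^{u,\tau}(da|z)=\Big[\big(\cos\tfrac\tau2+u\sin\tfrac\tau2\big)^2+\big(1-\|u\|_z^2\big)\sin^2\tfrac\tau2\Big]\mu_\theta(da|z).\tag{3}
$$
The bracket is nonnegative and integrates to one, so (3) is a stationary policy.

A *$c$-splitting* is a random pair $(w,u)$, consisting of a vector with $\|w\|\le c$ and a direction, such that
$$
\mathbb E[w\,u(z,a)]=\psi(z,a)
$$
for every $z$ and $\mu_\theta(\cdot|z)$-almost every $a$. It depends on the policy family but not on the MDP. Define
$$
\Lambda=\sup\Big\{\sum_{i=1}^k\operatorname{tr}\big(A_iF(z_i)^{1/2}\big):\ \sum_{i=1}^k\|A_i^\top v\|\le\|v\|\ \text{ for all }v\in\mathbb R^d\Big\},\tag{4}
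$$
where the supremum is over $k\ge1$, $z_i\in\mathcal Z$ and $A_i\in\mathbb R^{d\times d}$.

**Proposition 1.** *We have $0<\Lambda<\infty$. A $c$-splitting exists for every $c>\Lambda$ and for no $c<\Lambda$.*

When $d=1$, we have $\Lambda^2=\sup_zF(z)$, and $(w,u)=(\Lambda,\psi/\Lambda)$ is a $\Lambda$-splitting.

Let $\alpha$ be a random angle, independent of $(w,u)$, with
$$
\mathbb P\Big(\alpha=\frac{(4j+1)\pi}{2}\Big)=\frac{8}{\pi^2(4j+1)^2},\qquad j\in\mathbb Z.\tag{5}
$$

**Theorem 1** (Stationary phantoms for policy gradients). *Let $(w,u)$ be a $c$-splitting, and put $\mu_n^\oplus=\mu^{u,\alpha/n}$ and $\mu_n^\ominus=\mu^{u,-\alpha/n}$. In every MDP,*
$$
\nabla J(\theta)=\sum_{n\ge1}p_n\,\frac n2\,\mathbb E\Big[w\big(\mathbb E_{\mu_n^\oplus}R_n-\mathbb E_{\mu_n^\ominus}R_n\big)\Big].\tag{6}
$$

*Discussion:* Formula (6) is a weighted difference of returns, as in [1], but each phantom acts at all $n$ steps. It is exact because the expected return along (3) is a trigonometric polynomial in $\tau$ of degree at most $n$. With probability $8/\pi^2$, the angle $\alpha/n$ is only $\pi/(2n)$.

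**Example 2.** Let $\mu_\vartheta(\cdot|z)=\mathcal N(\vartheta^\top z,\sigma^2)$ on $\mathcal Z=\{\|z\|\le\Phi\}$. With $\xi=(a-\theta^\top z)/\sigma$, the score is $\psi=z\xi/\sigma$. Take $v$ uniform on the unit sphere, and let
$$
\kappa_d=\frac1{\mathbb E|v^\top e_1|}=\frac{\sqrt\pi\,\Gamma((d+1)/2)}{\Gamma(d/2)}\sim\sqrt{\pi d/2}.
$$
Since $\mathbb E[v\operatorname{sign}(v^\top z)]=z/(\kappa_d\|z\|)$, a splitting is
$$
w=\frac{\kappa_d\Phi}{\sigma}v,\qquad u=\rho(z)\xi,\qquad \rho(z)=\frac{\|z\|}{\Phi}\operatorname{sign}(v^\top z).
$$
This splitting is optimal. In (4), take $z_i=\Phi v_i$ and $A_i=\kappa_dv_iv_i^\top/k$, with unit vectors $v_i$ that equidistribute as $k\to\infty$. The constraint holds up to a factor $1+o(1)$, so
$$
\Lambda=\kappa_d\Phi/\sigma .
$$

Under the phantom (3), the density of $\xi$ is the standard normal density multiplied by
$$
1+\rho\,\xi\sin\tau+\rho^2(\xi^2-1)\sin^2(\tau/2).
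$$
Its odd part is a multiple of the difference of the two Rayleigh laws in [1]. To sample it, draw $|\xi|$ from the $\chi_3$ law with probability $\rho^2\sin^2(\tau/2)$ and from the $\chi_1$ law otherwise. Then choose the sign in proportion to the density.

## IV. Policy Search via Stationary Phantoms

The algorithm samples one term of (6). It takes bandwidths $b_n>0$ as input, and $b_n=n$ gives the exact formula. Put $W=\sum_np_n\,n\,b_n$.

> **Algorithm 1: Policy gradient with stationary phantoms**
>
> **Step 1.** Draw $n$ with probability $p_n\,n\,b_n/W$.
>
> **Step 2.** Independently draw a $c$-splitting $(w,u)$, an angle $\alpha$ from (5), and a fair sign $s$.
>
> **Step 3.** Run $\mu^{u,\,s\alpha/b_n}$ for $n$ steps and observe $R_n$.
>
> **Step 4.** Output $\hat G=W\,s\,w\,R_n/n$.

**Theorem 2.** *With $b_n=n$, Algorithm 1 is unbiased, its expected roll-out length is at most $3H$, and its output always satisfies*
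$$
\|\hat G\|\le(1+\gamma)\,cMH^2 .
$$

*Discussion:* The output can be used directly in the update $\theta_{k+1}=\theta_k+\epsilon_k\hat G$. No perturbation size has to be driven to zero. The bound does not involve the transition law, and in Example 2 it does not depend on $\theta$.

## V. Variance and Complexity Analysis

### A. Minimax Variance

**Theorem 3.** *For all $\gamma$ and $m$, we have $\mathcal V(m)\le(1+\gamma)^2M^2\Lambda^2H^4/m$. As $\gamma\to1$, uniformly in $m$,*
$$
\mathcal V(m)=(4+o(1))\,\frac{M^2\Lambda^2}{m\,(1-\gamma)^4}.
$$
*If each trial also reveals all of its individual rewards, the lower bound holds with $e^{-2}$ in place of $4$.*

*Discussion:* The variance comparison in [1] is between the Jordan constant and the second moment of the score. For $d=1$ these are $g=\frac12\mathbb E|\psi|$ and $F=\mathbb E\psi^2$. Theorem 3 shows that stationary phantoms are governed by $F$, although the estimator never observes a score.

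Finite Fisher information is therefore essential for the order $H^4$. The lower bound uses only the Fisher information of finite partitions of $\mathcal A$. If $\int\|\psi\|^2\mu_\theta(da|z)=\infty$ for some $z$, as for triangular action noise, the same proof gives $m\mathcal V(m)/H^4\to\infty$. The second moment of PG-JD, which can switch its phantom off, remains $O(H^4)$ whenever $g$ is bounded.

### B. Requirements for Unbiasedness

**Theorem 4.** *For every $\gamma\in(0,1)$ and every $m$, no unbiased $m$-trial estimator exists in either of the following cases.*

*(a) The simulator draws each trial length from $(p_n)$ itself and does not reveal it.*

*(b) The policy is that of Example 2, and every phantom must be Gaussian, with mean and variance that may be arbitrary functions of $z$.*

*Discussion:* Part (b) covers every scheme that perturbs the mean or variance parameters of this policy between independent episodes. No weighting or nonlinear processing of the returns can remove the bias.

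### C. Biased Estimators

Fix a feature $z$ and a coordinate $j$ whose Jordan constant $g=\frac12\int|\psi_j|\,\mu_\theta(da|z)$ is positive.

**Theorem 5.** *There is a universal constant $c_0>0$ such that, for all $\gamma\ge1/2$ and $m\ge1$,*
$$
c_0\,g^2\ \le\ \frac{m\,\mathcal E(m)}{M^2H^3\min\{H,\log(em)\}}\ \le\ 15\Lambda^2 .
$$
*The upper bound is attained by averaging $m$ runs of Algorithm 1, with $b_n=n$ if $H\le\log(em)$ and $b_n=\sqrt{n\log(em)}$ otherwise.*

*Discussion:* For each fixed policy family, this determines the joint dependence on $H$ and $m$. The resulting rate in $m$ is faster than the finite-smoothness rates of [6], [7]. When states and actions are recorded, score-function estimators achieve $O(H^3/m)$ [16]. Observing only the returns of stationary policies thus costs a factor of order at least $\min\{H,\log(em)\}$.

*Remark:* The lower bounds are worst-case statements under Assumptions (i)–(iii). Their MDPs keep a clock and a memory that the features do not show. Smaller errors may be possible under a fixed mixing time or with common random numbers.

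## References

[1] S. Bhatt, A. Koppel and V. Krishnamurthy, "Policy gradient using weak derivatives for reinforcement learning," arXiv:2004.04843.

[2] G. Ch. Pflug, *Optimization of Stochastic Models*. Kluwer, 1996.

[3] J. Carvalho, D. Tateo, F. Muratore and J. Peters, "An empirical analysis of measure-valued derivatives for policy gradients," arXiv:2107.09359.

[4] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, 1992.

[5] T. Salimans, J. Ho, X. Chen, S. Sidor and I. Sutskever, "Evolution strategies as a scalable alternative to reinforcement learning," arXiv:1703.03864.

[6] H. Lam, H. Li and X. Zhang, "Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations," arXiv:2007.04443.

[7] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inf. Transm.*, 1990.

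[8] H. Lam and J. Zhang, "Distributionally constrained black-box stochastic gradient estimation and optimization," arXiv:2105.09177.

[9] S. Ma and H. Huang, "On the optimal construction of unbiased gradient estimators for zeroth-order optimization," arXiv:2510.19953.

[10] R. P. Boas, *Entire Functions*. Academic Press, 1954, Ch. 11.

[11] D. Wierichs, J. Izaac, C. Wang and C. Y.-Y. Lin, "General parameter-shift rules for quantum gradients," *Quantum*, 2022.

[12] D. O. Theis, "'Proper' shift rules for derivatives of perturbed-parametric quantum evolutions," *Quantum*, 2023.

[13] Y. Sarantopoulos, "Bounds on the derivatives of polynomials on Banach spaces," *Math. Proc. Cambridge Philos. Soc.*, 1991.

[14] D. Burns, N. Levenberg, S. Ma'u and Sz. Révész, "Monge–Ampère measures for convex bodies and Bernstein–Markov type inequalities," arXiv:0705.1095.

[15] L. Bos, N. Levenberg and S. Waldron, "Pseudometrics, distances and multivariate polynomial inequalities," *J. Approx. Theory*, 2008.

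[16] R. Yuan, R. M. Gower and A. Lazaric, "A general sample complexity analysis of vanilla policy gradient," arXiv:2107.11433.

## Appendix: Proofs

### A. Proof of Proposition 1

Inverses of singular matrices are pseudo-inverses. Taking $k=1$ and $A_1=I$ in (4) shows that $\Lambda>0$.

Given a $c$-splitting, put $y_i=F(z_i)^{-1/2}\int u\psi\,\mu_\theta(da|z_i)$. Bessel's inequality gives $\|y_i\|\le1$, and $\mathbb E[y_iw^\top]=F(z_i)^{1/2}$. For any $(A_i)$ admissible in (4),
$$
\sum_i\operatorname{tr}\big(A_iF(z_i)^{1/2}\big)=\mathbb E\sum_i\langle A_i^\top w,y_i\rangle\le c .
$$
Hence $\Lambda\le c$.

Conversely, suppose that random $w$ and $y(\cdot)$ satisfy $\|w\|\le c$, $\|y(z)\|\le1$ and $\mathbb E[y(z)w^\top]=F(z)^{1/2}$. Then $u=\langle y(z),F(z)^{-1/2}\psi\rangle$ gives a $c$-splitting.

Any matrix function $\Delta(z)$ of operator norm at most $\varepsilon$ can be written as $\mathbb E[y(z)w^\top]$ with $\|w\|=d\varepsilon$. To see this, take $j$ uniform, $w=d\varepsilon e_j$ and $y(z)=\Delta(z)e_j/\varepsilon$. Applying this to $F^{1/2}$ shows that $\Lambda<\infty$.

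Now choose $z_1,\dots,z_k$ so that the matrices $F(z_i)^{1/2}$ form an $\varepsilon$-net of $\{F(z)^{1/2}\}$. Consider the compact convex set
$$
K=\operatorname{conv}\{(y_1w^\top,\dots,y_kw^\top):\|w\|\le1,\ \|y_i\|\le1\}.
$$
Under the trace pairing, its support function is $\max_{\|w\|\le1}\sum_i\|A_i^\top w\|$. By (4) and separation, $(F(z_i)^{1/2})_i\in\Lambda K$.

Assign each $z$ to the first net point within distance $\varepsilon$. This represents $F(z)^{1/2}$ with $\|w\|\le\Lambda$, up to a remainder that has a representation with $\|w\|=d\varepsilon$. Choose between the two representations with probabilities proportional to $\Lambda$ and $d\varepsilon$, and divide $w$ by the probability of the choice made. The result is a $(\Lambda+d\varepsilon)$-splitting. ∎

### B. Proof of Theorems 1 and 2

Fix $u$ and $n$, and let $f(\tau)=\mathbb E_{\mu^{u,\tau}}R_n$. The bracket in (3) equals
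$$
1+u\sin\tau+\tfrac12(1-\cos\tau)(u^2-\|u\|_z^2).
$$
The likelihood ratio of a trajectory is a product of $n$ such factors. Thus $f$ is a trigonometric polynomial with $f'(0)=\mathbb E_{\mu_\theta}[R_n\sum_{t<n}u(z_t,a_t)]$. By (2),
$$
\mathbb E[wf'(0)]=\nabla\mathbb E_{\mu_\theta}R_n.\tag{7}
$$

For complex $\tau$, the modulus of the bracket in (3) has integral at most
$$
|\cos\tfrac\tau2|^2+|\sin\tfrac\tau2|^2=\cosh(\operatorname{Im}\tau).
$$
The cross term vanishes because $u$ has mean zero. Integrating one step at a time gives $|f(\tau)|\le nM\cosh^n(\operatorname{Im}\tau)$.

Fix $b,\eta>0$. Integrate $f(\tau)/(\tau^2\cos b\tau)$ around the rectangle with sides $\operatorname{Im}\tau=\pm\eta$ and $\operatorname{Re}\tau=\pm l\pi/b$, where $l$ is a positive integer. The residue at $0$ is $f'(0)$. The residue at $\tau_k=(2k+1)\pi/(2b)$ is
$$
-(-1)^k\,\frac{4b}{\pi^2(2k+1)^2}\,f(\tau_k).
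$$
On the vertical sides $|\cos b\tau|\ge1$, so their contribution vanishes as $l\to\infty$. On the horizontal sides $|\cos b\tau|\ge\sinh b\eta$, and $\int_{\mathbb R}(x^2+\eta^2)^{-1}dx=\pi/\eta$. Pairing $k=2j$ with $k=-2j-1$, we obtain
$$
\Big|f'(0)-\frac b2\,\mathbb E_\alpha\big[f(\alpha/b)-f(-\alpha/b)\big]\Big|\le\frac{nM\cosh^n\eta}{\eta\,\sinh b\eta}.\tag{8}
$$
For $b=n$, the right side tends to zero as $\eta\to\infty$, which recovers Riesz's formula. Together with (1) and (7), this proves Theorem 1.

Write $f_n$ for $f$ at horizon $n$. The mean output of Algorithm 1 is
$$
\sum_np_n\frac{b_n}2\,\mathbb E\big[w\big(f_n(\alpha/b_n)-f_n(-\alpha/b_n)\big)\big],\tag{9}
$$
and its norm is at most $cMW$. For $b_n=n$, (9) equals $\nabla J(\theta)$ and $W=\sum p_nn^2=(1+\gamma)H^2$. The expected length is
$$
\frac{\sum p_nn^3}{\sum p_nn^2}=\frac{1+4\gamma+\gamma^2}{1+\gamma}H\le3H.\qquad∎
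$$

### C. Two Tools for the Lower Bounds

The first tool is a form of the Cramér–Rao inequality.

**Proposition 2.** *Consider MDPs indexed by $\beta$ near $0\in\mathbb R^d$, with $\nabla J(\theta)=D\beta$ for a matrix $D$. Let $\nu$ be a symmetric law on $[-1,1]$. Suppose the output of each permitted trial is a function, not depending on $\beta$, of a variable $Y$ with law*
$$
(1+y\langle\beta,P\rangle)\,\nu(dy),
$$
*where $P$ depends only on the trial and $\|P\|\le1$. Then every unbiased $m$-trial estimator satisfies, at $\beta=0$,*
$$
\mathbb E\|\hat G\|^2\ge(\operatorname{tr}D)^2/m,\qquad \mathbb E\|\hat G\|\ge|\operatorname{tr}D|/m .
$$

*Proof.* The likelihood ratio of the estimator's internal randomness and $Y_1,\dots,Y_m$, relative to $\beta=0$, is $\prod_i(1+Y_i\langle\beta,P_i\rangle)$. This is a polynomial in $\beta$ with bounded coefficients. Differentiating $\mathbb E_\beta\hat G=D\beta$ at zero and taking the trace gives
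$$
\operatorname{tr}D=\mathbb E_0\Big\langle\hat G,\sum_iY_iP_i\Big\rangle .
$$
At $\beta=0$, the terms $Y_iP_i$ are martingale differences of norm at most one. Their sum has second moment at most $m$ and norm at most $m$. Both claims follow. ∎

In all the MDPs below, the features are i.i.d. from a finitely supported law and are unaffected by the actions. An *$n$-step test* is a bounded measurable function $h$ of the first $n$ feature–action pairs, with values in $\mathbb R^d$. Its *response* is $P(\pi)=\mathbb E_\pi h$. Write
$$
\operatorname{div}P=\sum_j\frac{\partial}{\partial\vartheta_j}P_j(\mu_\vartheta)\Big|_{\vartheta=\theta}.
$$
An MDP can evaluate $h$ by storing the time and these pairs in its state.

The *absorbing MDP* of $h$ is defined whenever $|\langle\beta,h\rangle|\le1$. It pays zero for $n$ steps, draws $Y\in\{\pm1\}$ with conditional mean $\langle\beta,h\rangle$, and pays $MY$ forever after. Its value under $\pi$ is
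$$
\gamma^nHM\langle\beta,P(\pi)\rangle,\tag{10}
$$
and its entire reward sequence is a function of $Y$.

**Proposition 3.** *For every $\varepsilon\in(0,\Lambda)$ there are a feature law and an integer $n_0$ with the following property. For each $n\ge n_0$, some $n$-step test $h_n$ has a response satisfying*
$$
\sup_\pi\|P_n(\pi)\|\le1,\qquad\operatorname{div}P_n\ge(\Lambda-\varepsilon)n .
$$

*Proof.* **Step 1: square-root coordinates.** Choose admissible $(z_i,A_i)_{i\le k}$ whose value in (4) exceeds $\Lambda-\varepsilon$. For each $i$, partition $\mathcal A$ into finitely many cells of positive $\mu_\theta(\cdot|z_i)$-probability. Let $F_i$ be the Fisher matrix of the cell label, which is the second-moment matrix of the conditional mean of $\psi$ given the cell. By $L^2$ approximation, the partitions can be chosen so that
$$
\Lambda':=\sum_i\operatorname{tr}(A_iF_i^{1/2})>\Lambda-\varepsilon .
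$$
Fix $\delta\in(0,1)$ with $\Lambda'/(1+2\delta)>\Lambda-\varepsilon$.

Let $q_i(\pi)$ be the vector of square roots of the cell probabilities under $\pi(\cdot|z_i)$. Then $q=(q_i)$ lies in a product $\Sigma$ of unit spheres, and $q^0=q(\mu_\theta)$ has strictly positive coordinates.

The Jacobian $D_i$ of $q_i(\mu_\vartheta)$ at $\theta$ satisfies $D_i^\top D_i=F_i/4$ and $D_i^\top q_i^0=0$. Polar decomposition gives a partial isometry $O_i$ with $O_i^\top D_i=F_i^{1/2}/2$. Put
$$
y_i(q)=q_i-\langle q_i,q_i^0\rangle q_i^0,\qquad Ly=\sum_iA_iO_i^\top y_i,\qquad|\omega|_1=\sum_i\|\omega_i\|.
$$
Then $\|y_i(q)\|\le1$ on $\Sigma$, and admissibility gives $|L^\top v|_1\le\|v\|$.

**Step 2: a band-limited map.** The map $x\mapsto x\sin\|x\|/\|x\|$ has norm at most one on $\mathbb R^d$ and extends to an entire function. For complex $\zeta$ we have $|\operatorname{Im}\sqrt{\zeta^\top\zeta}|\le\|\operatorname{Im}\zeta\|$. By the Paley–Wiener–Schwartz theorem, the Fourier transform of this map is therefore supported in the unit ball.

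Let $\chi$ be the characteristic function of a smooth symmetric probability density supported on $\{|\omega|_1\le\delta\}$, and set
$$
f(y)=\chi(y)\,Ly\,\frac{\sin\|Ly\|}{\|Ly\|}.
$$
This is a Schwartz function with $\|f\|\le1$, $f(0)=0$ and derivative $L$ at zero. It has the representation
$$
f(y)=\int_{|\omega|_1\le1+\delta}\hat f(\omega)\prod_ie^{\mathrm i\langle\omega_i,y_i\rangle}\,d\omega.\tag{11}
$$

**Step 3: polynomial approximation.** For $\lambda\ge0$, expand $e^{\mathrm i\lambda x}=\sum_jc_jT_j(x)$ in Chebyshev polynomials on $[-1,1]$. Shifting the contour in the Fourier coefficients of $e^{\mathrm i\lambda\cos t}$ gives $|c_j|\le2e^{\lambda\sinh\eta-j\eta}$ for every $\eta>0$.

Fix $\eta$ so small that $2(\sinh\eta-\eta)<\eta\delta/k$. For a large real $\ell$ and $\lambda\le2\ell$, keep only the terms with $j\le\lambda+\delta\ell/k$. Since $|T_j|\le1$ and $|T_j'|\le j^2$, the error and its derivative are exponentially small in $\ell$, uniformly in $\lambda$ and $x$.

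Apply this to each factor of (11) evaluated at $\ell y$, with $\lambda=\ell\|\omega_i\|$ and $x=\langle\omega_i,y_i\rangle/\|\omega_i\|$. Integrate and take real parts. This produces a polynomial map $f_\ell$ of degree at most $(1+2\delta)\ell$. As $\ell\to\infty$, the difference $f_\ell(y)-f(\ell y)$ and its first derivatives tend to zero uniformly on $\{\max_i\|y_i\|\le1\}$.

**Step 4: symmetrization.** On $\Sigma$, define
$$
Q(q)=f_\ell(y(q))\prod_i\frac{1+\langle q_i,q_i^0\rangle}{2}.
$$
Then $\sup\|Q\|\le1+o(1)$. The points with $y(q)=0$ are those where each $q_i=\pm q_i^0$. At all of them except $q^0$, both $f(\ell y)$ and the product vanish. Combined with the Schwartz decay of $f$, this gives two facts as $\ell\to\infty$:

- $Q\to0$ uniformly outside any neighbourhood of $q^0$;
- the derivative of $Q$ tends to zero at each fixed $q\ne q^0$.

Let $\tilde P(q)=\sum_SQ(Sq)$, where $S$ runs over all sign changes of the coordinates. The number of terms does not depend on $\ell$. At most one $S$ maps $q$ into the open positive orthant, which is a neighbourhood of $q^0$. Hence $\sup\|\tilde P\|\le1+o(1)$. At $q^0$, the terms with $S\ne I$ contribute $o(1)$ to the derivative, so
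$$
\operatorname{div}\tilde P=\ell\sum_i\operatorname{tr}(A_iO_i^\top D_i)+o(1)=\ell\Lambda'/2+o(1).
$$

The map $\tilde P$ is even in every coordinate. It is therefore a polynomial in the cell probabilities, of degree at most $((1+2\delta)\ell+k)/2$. Take $\ell=(2n-k)/(1+2\delta)$ and $P_n=\tilde P/\max\{1,\sup\|\tilde P\|\}$. Then $P_n$ has degree at most $n$ and satisfies both inequalities for large $n$.

**Step 5: realization as a test.** Let the features be uniform on the set $\{z_1,\dots,z_k\}$. Consider a monomial $\prod_{t=1}^j\pi(B_t|z_{i_t})$ with $j\le n$. Up to a constant independent of $\pi$, it is the probability that the $t$-th feature–action pair lies in $\{z_{i_t}\}\times B_t$ for all $t\le j$. By linearity, $P_n$ is the response of an $n$-step test. ∎

### D. Proof of Theorem 3

For the upper bound, average $m$ independent runs in Theorem 2 and let $c\downarrow\Lambda$.

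For the lower bound, fix $0<\varepsilon<\min\{1,\Lambda\}$ and $n_1\ge n_0$. Use the tests of Proposition 3 for $n_0\le n\le n_1$, and put $h_n=0$ for all other $n$.

Let $\nu$ be a symmetric density on $[-1,1]$, bounded below by some $\nu_0>0$, with second moment $\nu_2\ge1-\varepsilon$. For $|b|\le1/2$, let $G_b$ be the quantile function of the density $(1+by)\nu(y)$. The distribution functions for $b$ and $0$ differ by at most $|b|$, so $|G_b-G_0|\le|b|/\nu_0$.

Put a uniform variable $U$ in the initial state, hidden from the features. Define the rewards as the increments of
$$
R_n=(1-\varepsilon)M\,n\,G_{\langle\beta,h_n\rangle}(U),\qquad R_0=0 .
$$
The increment $R_n-R_{n-1}$ is a function of the state and action at time $n-1$. It differs from $(1-\varepsilon)MG_0(U)$ by at most $2Mn_1\|\beta\|\max_n\|h_n\|_\infty/\nu_0$. Hence Assumption (i) holds for all sufficiently small $\beta$.

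In a trial $(\pi,n)$, the variable $U$ is independent of the feature–action pairs. Thus $Y=R_n/((1-\varepsilon)Mn)$ has density $(1+y\langle\beta,P_n(\pi)\rangle)\nu(y)$, and
$$
\mathbb E_\pi R_n=(1-\varepsilon)M\,n\,\nu_2\,\langle\beta,P_n(\pi)\rangle .
$$
By (1), Proposition 2 applies with
$$
\operatorname{tr}D\ge(1-\varepsilon)^2M(\Lambda-\varepsilon)\sum_{n=n_0}^{n_1}p_nn^2 .
$$
The gradient is zero at $\beta=0$, so the second moment there equals the variance. Letting $n_1\to\infty$ gives
$$
\sqrt{m\mathcal V(m)}\ge(1-\varepsilon)^2M(\Lambda-\varepsilon)\big((1+\gamma)H^2-n_0^2\big).
$$
The integer $n_0$ depends on neither $\gamma$ nor $m$. Let $\gamma\to1$ and then $\varepsilon\to0$.

If the individual rewards are revealed, use instead the absorbing MDP of $h_n$ with $n=\lceil H\rceil$. By (10), $\operatorname{tr}D\ge\gamma^nH^2M(\Lambda-\varepsilon)$, and $\gamma^n\to e^{-1}$. ∎

### E. Proof of Theorem 4

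**(a)** Take $h_n$ from Proposition 3. Let $Y_0$ be a fair sign, independent of everything else, and let $Y_1$ be a sign with conditional mean $\gamma^{-n}\langle\beta,h_n\rangle$. Pay $MY_0/2$ at time 0, pay $M(Y_1-Y_0)/2$ at time $n$, and pay nothing otherwise.

The hidden length exceeds $n$ with probability $\gamma^n$. The reported return is therefore $MY/2$, where $Y$ is a sign with mean $\langle\beta,P_n(\pi)\rangle$. The value of $\pi$ is $\frac M2\langle\beta,P_n(\pi)\rangle$. Proposition 2 gives
$$
\mathbb E_0\|\hat G\|\ge M(\Lambda-\varepsilon)n/(2m).
$$
At $\beta=0$, the outputs are independent fair signs multiplied by $M/2$, whatever the value of $n$. So the left side does not depend on $n$, and letting $n\to\infty$ contradicts integrability.

**(b)** Use the constant feature $z=\Phi e_1$. For $\omega>0$, put $p=\omega^2\sigma^2/2$ and consider the two-step test
$$
h=\frac{e_1}{C_0}\,\sin\Big(\omega\Big[\frac{a_0+a_1}2-\theta^\top z\Big]\Big)\min\{|a_0-a_1|^p,\,C_1\}.
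$$
Under $\mathcal N(\bar a,s^2)$, the sum and difference of the two actions are independent. The sine has mean $\sin(\omega(\bar a-\theta^\top z))\,e^{-\omega^2s^2/4}$, and $\mathbb E|a_0-a_1|^p=k_ps^p$ for a constant $k_p$.

The function $s^pe^{-\omega^2s^2/4}$ is maximized at $s=\sigma$. With $C_0=k_p\sigma^pe^{-\omega^2\sigma^2/4}$, the response therefore has norm at most one on all Gaussian policies. As $C_1\to\infty$, $\operatorname{div}P\to\omega\Phi$, so we can choose $C_1$ with $\operatorname{div}P\ge\omega\Phi/2$.

Proposition 2, applied to the absorbing MDP, gives $\mathbb E_0\|\hat G\|\ge\gamma^2HM\omega\Phi/(2m)$. The law of the outputs at $\beta=0$ does not depend on $\omega$. Letting $\omega\to\infty$ again contradicts integrability. ∎

### F. Proof of Theorem 5

**Upper bound.** Let $\lambda=\log(em)\ge1$. If $H\le\lambda$, use Theorem 2. Otherwise take $b=b_n=\sqrt{n\lambda}$ and $\eta=\sqrt{\lambda/n}$ in (8). Since $\cosh\eta\le e^{\eta^2/2}$ and $1/\eta\le b_n$, the right side of (8) is at most
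$$
nMb_n\,\frac{e^{\lambda/2}}{\sinh\lambda}\le\frac{2nMb_n}{\sqrt m}.
$$
By (7) and (9), the bias has norm at most $2cMW/\sqrt m$. The average of $m$ runs has variance at most $c^2M^2W^2/m$. Jensen's inequality gives
$$
W^2=\lambda\Big(\sum_np_nn^{3/2}\Big)^2\le\lambda(2H^2)^{3/2}.
$$
The mean squared error is thus at most $5\cdot2^{3/2}c^2M^2\lambda H^3/m$. Since $5\cdot2^{3/2}<15$, it suffices to take $c$ close to $\Lambda$.

**Lower bound.** Use the constant feature $z$. Let $k$ be the largest odd integer not exceeding $\min\{H,1+\log_9m\}$, and put $\ell=\lfloor H/k\rfloor$. Then
$$
k\ge\tfrac19\min\{H,\log(em)\},\qquad\ell\ge H/(2k).
$$

Split the first $k\ell$ steps into $k$ blocks of length $\ell$. Let $S_i$ be the sum of $\psi_j(z,a_t)$ over block $i$, and put
$$
X_i=\tfrac12\big(\operatorname{sign}S_i-\mathbb E_{\mu_\theta}\operatorname{sign}S_i\big),\qquad y(\pi)=\mathbb E_\pi X_1 .
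$$
Then $|X_i|\le1$ and $y(\mu_\theta)=0$. By (2), symmetrization, and Khintchine's inequality with constant $2^{-1/2}$,
$$
\partial_jy=\tfrac12\mathbb E|S_1|\ge\frac1{4\sqrt2}\,\mathbb E\Big(\sum_{t<\ell}\psi_j(z,a_t)^2\Big)^{1/2}\ge\frac{g\sqrt\ell}{2\sqrt2}\ge\frac g4\sqrt{\frac Hk}.
$$

Write the Chebyshev polynomial as $T_k(x)=\sum_lc_lx^l$. Its three-term recurrence gives $\sum_l|c_l|\le3^k\le3\sqrt m$. The test $h=e_j\sum_lc_lX_1\cdots X_l$ therefore has norm at most $3\sqrt m$. The blocks are independent under every stationary policy, so its response is $e_jT_k(y(\pi))$, which has norm at most one.

Consider its two absorbing MDPs with $\beta=\pm e_j/(3\sqrt m)$. We have $|T_k'(0)|=k$ and $\gamma^{k\ell}\ge\gamma^H\ge1/4$. By (10), the two values of $\partial_jJ$ are $\pm\Delta$, with
$$
\Delta\ge\frac{MgH^{3/2}\sqrt k}{48\sqrt m}.
$$

In any trial, the sign $Y$ has means $x$ and $-x$ in the two MDPs, where $|x|\le1/(3\sqrt m)$. The Kullback–Leibler divergence between these laws is
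$$
x\log\frac{1+x}{1-x}\le3x^2\le\frac1{3m}.
$$
By the chain rule and Pinsker's inequality, the two laws of the estimator's full record are within total variation distance $1/2$. Every real number has average squared distance at least $\Delta^2$ from the two points $\pm\Delta$. Hence one of the two mean squared errors is at least $\Delta^2/2$. This proves the lower bound with $c_0=1/(18\cdot48^2)$. ∎
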